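# Using function values to approximate the Hessian: how many evaluations they save

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified secant equations use function values to raise the order of accuracy of a Hessian approximation along one direction. We determine what function values can do for the whole matrix. We consider all rules, linear or not, that approximate the Hessian of a smooth function of $n$ variables with error $O(h^p)$ from evaluations on a fixed set of points scaled by $h$. For all $n\ge1$ and $p\ge2$, the least number of points is $pn+O(1)$ with gradients alone, and $p(n-\frac12)+O(1)$ with gradients and function values. Both $O(1)$ terms are bounded by an absolute constant. For $p=2$ and $n\ge3$ the exact numbers are $2n$ and $2n-1$, and we build an optimal formula from the secant equation of Zhang and Xu. We also treat deterministic adaptive methods whose gradients have errors of size $\eta$. With fewer than $p(n-\sqrt{2pn})$ evaluations, their worst-case error is at least of order $\eta^{1-1/p}$, even if the function values are exact.

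## 1 Introduction

Let $f$ be a smooth function with gradient $g$ and Hessian $G$. Newton-like methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

need an approximation of $G$. Secant methods obtain one from the condition

$$B_{k+1}s_k=y_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k, \tag{2}$$

which does not involve the values of $f$. Zhang, Deng and Chen [13] and Zhang and Xu [14] brought these values in through the expansion

$$s_k^TG_{k+1}s_k=s_k^Ty_k+6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k+O(\|s_k\|^4). \tag{3}$$

It is one order more accurate than (2) and costs no extra evaluation. Wei, Li and Qi [12] gave a related equation. The paper [11], which is our starting point, combines (3) with a shift to obtain a BFGS method for nonconvex functions.

The aim of these modifications is a Hessian approximation of higher order. However, (3) improves only the number $s_k^TG_{k+1}s_k$. This raises the question of how many evaluations are needed to approximate the *matrix* $G$ to a given order, and how many of them function values can save.

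Differences along the coordinate axes give order one with $n+1$ gradients and order two with $2n$ gradients. Gradient differences are used in recent complexity analyses [1, 4]. For sparse Hessians, Powell and Toint [10] showed that symmetry can reduce their number. Hare, Jarry-Bolduc and Planiden [6] studied minimal sample sets for first-order approximations from function values alone. The theorem of Alexander and Hirschowitz [2] describes interpolation of values and gradients at points in general position. It does not answer our question, since economical difference formulas use points in very special position. We know of no earlier sharp lower bound for dense Hessians from gradient data at any order $p\ge2$.

Let $M(n,p)$ be the least number of points in a formula of order $p$ that uses values and gradients. Let $M_g(n,p)$ be the corresponding number for gradients alone. Precise definitions are given in Section 2. We prove that, for all $n\ge1$ and $p\ge2$,

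$$pn-C\le M_g(n,p)\le pn,\qquad p\left(n-\tfrac12\right)-C\le M(n,p)\le p\left(n-\tfrac12\right)+1, \tag{4}$$

where $C$ is an absolute constant. Thus the saving is $p/2+O(1)$ in every dimension: function values halve the cost of one variable, and this gain cannot be repeated for the others. At the order of (3) we obtain the exact answer,

$$M_g(n,2)=2n,\qquad M(n,2)=2n-1\qquad(n\ge3). \tag{5}$$

The proofs borrow several ideas. Products of hyperplanes selected by matroid partition were used by Nagel and Trok [8] for interpolation at multiple points. Our sets without loose points satisfy a variant of the Cayley–Bacharach condition [5]. The invariance argument in Lemma 3.3 is modelled on linear versions of Kneser's theorem [7]. The monomial count in Lemma 3.4 is an elementary case of growth estimates of Clements–Lindström type [3].

Section 2 constructs the formulas. Section 3 proves the lower bounds in (4) and (5). Section 4 treats adaptive methods with inexact gradients.

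## 2 Modified difference formulas

We approximate the Hessian at the origin. Let $\mathcal F_s$ be the class of $C^s$ functions on the closed unit ball whose partial derivatives of order at most $s$ are bounded by 1.

A *stencil* is a finite set $X\subset\mathbb R^n$. It has *order $p$* if there is a constant $c$ with the following property. For every small $h>0$, some rule computes from the data

$$f(hx),\quad g(hx),\qquad x\in X,$$

a matrix within $ch^p$ of $G(0)$, for all $f\in\mathcal F_{p+2}$. The rule need not be linear. If it uses only the gradients, $X$ has *gradient order $p$*. The numbers $M(n,p)$ and $M_g(n,p)$ are the least sizes of stencils of order $p$ and of gradient order $p$.

A polynomial $P$ is *singular* at $x$ if $P(x)=0$ and $\nabla P(x)=0$. We first record the usual reduction to polynomials.

**Lemma 2.1.** A stencil $X$ has order $p$ if and only if $\nabla^2P(0)=0$ for every polynomial $P$ of degree at most $p+1$ that is singular on $X$. The same holds for gradient order $p$, with "singular on $X$" replaced by "$\nabla P=0$ on $X$".

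**Proof:** If the condition holds, then $\nabla^2P(0)$ is a linear function of the data of $P$ on $X$, for all $P$ of degree at most $p+1$. Apply this linear function to the data of $x\mapsto f(hx)$ and divide by $h^2$. By Taylor's theorem the error is $O(h^p)$.

If $P$ violates the condition, then the functions $\pm c\,h^{p+1}P(x/h)$ belong to $\mathcal F_{p+2}$ for a small fixed $c>0$ and all $h\le1$. They have the same data, and their Hessians at 0 differ by $2c\,h^{p-1}\nabla^2P(0)$. So no rule has error $O(h^p)$. ∎

We now use (3) to obtain a second-order formula with fewer points than central differences. Let $n\ge3$, and let $\mathcal V$ consist of the vectors

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1),$$

extended by zeros to $\mathbb R^n$. In the algorithm, subscripts of $g$ and $v$ denote components.

**Algorithm 1: Second-order Hessian from $2n-1$ points.**

**Step 1:** Evaluate $f$ and $g$ at $0$ and at $hv$ for $v\in\mathcal V$. Evaluate $g$ at $\pm he_j$ for $4\le j\le n$.

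**Step 2:** For $j\ge4$ and $i\le j$, set $B_{ij}=B_{ji}=\big(g_i(he_j)-g_i(-he_j)\big)/(2h)$.

**Step 3:** For $v\in\mathcal V$ and $i\le3$, compute

$$\kappa_v=\frac{6\big(f(hv)-f(0)\big)-h\big(4g(0)+2g(hv)\big)^Tv}{h^2},\qquad d_i=\frac1{4h}\sum_{v\in\mathcal V}v_i\,g_i(hv).$$

**Step 4:** For distinct $i,j\le3$, set

$$B_{ij}=\frac18\sum_{v\in\mathcal V}\kappa_vv_iv_j,\qquad B_{ii}=d_i-\frac{d_1+d_2+d_3}{3}+\frac1{12}\sum_{v\in\mathcal V}\kappa_v .$$

**Theorem 2.1.** For $n\ge1$ and $p\ge2$,

$$M_g(n,p)\le pn,\qquad M(n,p)\le p(n-1)+\left\lceil\frac{p+1}2\right\rceil .$$

Moreover, $M(n,2)\le2n-1$ for $n\ge3$.

**Proof:** Let $\omega$ be a polynomial of degree $p$ in one variable with distinct real roots. Translate it so that $\omega'(0)=0$, and place its roots on the $j$th axis. Suppose that $\deg P\le p+1$ and that $\nabla P$ vanishes at these points. Each $\partial_iP(te_j)$ is then a constant multiple of $\omega(t)$, so $\nabla^2P(0)e_j=0$. Using all $n$ axes gives the first bound.

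For the second bound, use these points on $n-1$ axes. By symmetry, only $\partial_n^2P(0)$ remains. On the last axis place $\lceil(p+1)/2\rceil$ points, and let $\psi$ be the monic polynomial with these roots. If $P$ is singular there, then $\psi^2$ divides $P(te_n)$. For even $p$ this forces $P(te_n)\equiv0$. For odd $p$ it makes $P(te_n)$ a constant multiple of $\psi^2$, and we translate the points so that $(\psi^2)''(0)=0$. Both translations exist by Rolle's theorem.

Finally, we show that Algorithm 1 is exact for cubics. Take $h=1$ and write $G=G(0)$. By (3), $\kappa_v=v^TGv$. Among the monomials of degree at most three in $x_1,x_2,x_3$, only $1$, the $x_i^2$ and $x_1x_2x_3$ have nonzero mean on $\mathcal V$. Hence

$$\sum_v\kappa_vv_iv_j=8G_{ij}\quad(i\ne j),\qquad \sum_v\kappa_v=4(G_{11}+G_{22}+G_{33}),\qquad d_i=G_{ii}+\gamma,$$

where $\gamma$ is the coefficient of $x_1x_2x_3$. Thus Step 4 is exact, and so is Step 2. ∎

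## 3 Optimality analysis

Fix $p\ge2$. The *multiplicity* of a polynomial is the least degree of its monomials; the zero polynomial has infinite multiplicity. A *line* always means a one-dimensional linear subspace.

A finite set $X\subset\mathbb R^n\setminus\{0\}$ is *rigid* if no polynomial of degree at most $p+1$ and multiplicity exactly 2 is singular on $X$. It is *g-rigid* if no such polynomial has zero gradient on $X$. A g-rigid set is rigid. By Lemma 2.1, the nonzero points of a stencil of order $p$ form a rigid set, and those of a stencil of gradient order $p$ form a g-rigid set.

We need two classical results.

**Fact A** (Edmonds and Nash-Williams; see [9, Chapter 11]). For a finite family $X$ of vectors and an integer $t\ge1$, the largest union of $t$ linearly independent subfamilies has size

$$\min_V\big(|X\setminus V|+t\dim V\big), \tag{6}$$

where $V$ ranges over subspaces.

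In particular, $X$ is a union of $t$ independent subfamilies if $|X\cap V|\le t\dim V$ for every $V$. If $V$ attains the minimum in (6), this condition holds for $X\setminus V$ modulo $V$. So $X\setminus V$ splits into $t$ subfamilies, each independent modulo $V$.

**Fact B** (see [5]). Let two coprime polynomials in two variables have positive degrees $a$ and $b$. Arbitrary values at their common zeros can be interpolated by a polynomial of degree at most $a+b-2$.

For a linearly independent set $B$, we write $\ell_B$ for an affine function that vanishes on $B$ and satisfies $\ell_B(0)=1$. For a subspace $V$, we write $X/V$ for the image of $X\setminus V$ in $\mathbb R^n/V$. We call $z\in X$ *loose* if some polynomial of degree at most $p/2$ and multiplicity at least 2 vanishes on $X\setminus\{z\}$ but not at $z$.

Lemmas 3.1–3.3 give the lower bounds with a loss of $O(n)$. Lemmas 3.4–3.6 then make the loss independent of $n$.

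**Lemma 3.1.** If $X$ is rigid, then so is $X/V$ for every subspace $V$, and so is $X\setminus\{z\}$ for every loose point $z$. The same holds for g-rigid sets.

**Proof:** A polynomial that violates the condition for $X/V$ is singular at 0. Its composition with the quotient map therefore violates the condition for $X$.

Let $\phi$ show that $z$ is loose, and let $P$ violate the condition for $X\setminus\{z\}$. Since $\phi(z)\ne0$, there is an affine function $a$ such that $P-a\phi^2$ is singular at $z$. The term $a\phi^2$ has degree at most $p+1$, has multiplicity at least 4, and is singular on $X\setminus\{z\}$. So $P-a\phi^2$ violates the condition for $X$. ∎

**Lemma 3.2.** Suppose that $X$ has no loose point, and let $Z\subset X$. Let $\mathcal P$ be a space of polynomials of degree at most $j$ and multiplicity at least 2 that vanish on $X\setminus Z$. If their restrictions to $Z$ form a space of dimension $\rho$, then

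$$|Z|\ge\left\lfloor\frac{p+2}{2j+2}\right\rfloor\rho .$$

**Proof:** Denote the integer part by $t$, and suppose that $|Z|<t\rho$. Regard the points of $Z$ as linear functionals on $\mathcal P$, and let $V$ attain the minimum in (6) for this family. The minimum is at most $|Z|<t\rho$, so some $z\in Z$ lies outside $V$. Split $Z\setminus V$ into sets $I_1,\dots,I_t$ that are independent modulo $V$, with $z\in I_1$.

Some $\phi_1\in\mathcal P$ vanishes on $Z\cap V$ and on $I_1\setminus\{z\}$, but not at $z$. For $i>1$, the set $I_i\cup\{z\}$ is independent after at most one point of $I_i$ is deleted. So an element of $\mathcal P$, multiplied by an affine function for the deleted point, gives a polynomial $\phi_i$ that vanishes on $I_i$ but not at $z$.

The product $\phi_1\cdots\phi_t$ has degree at most $t(j+1)-1\le p/2$. Hence $z$ is loose, a contradiction. ∎

**Lemma 3.3.** A rigid set in $\mathbb R^n$ has at least $(p-27)n-p/2$ points. A g-rigid set has at least $(p-27)n$ points.

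**Proof:** We may assume that $p\ge28$. We use induction on $n+|X|$. The case $n=0$ is trivial. For $n=1$, the polynomials

$$t^2\prod_{x\in X}(t-x)^2\qquad\text{and}\qquad\int_0^t\tau\prod_{x\in X}(\tau-x)\,d\tau$$

show that $|X|\ge p/2$ and $|X|\ge p$, respectively.

Let $n\ge2$. If $X$ has a loose point, or if $|X\cap V|\ge(p-27)\dim V$ for some subspace $V\ne0$, the result follows from Lemma 3.1 and induction. Assume that neither happens.

By Fact A, $X$ is a union of $p-27$ independent sets. The product of the corresponding functions $\ell_B$ vanishes on $X$ and equals 1 at the origin. Multiplying by this product, we obtain from rigidity that

$$\text{no polynomial of degree at most 28 and multiplicity exactly 2 vanishes on }X. \tag{7}$$

Put $N=n(n+1)/2$. By (7), no nonzero quadratic form vanishes on $X$, so $X$ meets at least $N$ lines. Fix a linear form $\lambda$ with no zero on $X$.

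Let $T_j$ and $T_j'$ be the spaces of restrictions to $X$ of the polynomials of degree at most $j$ with multiplicity at least 2 and at least 3, respectively. By (7) and the inclusion $\lambda T_{j-1}\subset T_j'$,

$$\dim T_j=N+\dim T_j'\ge N+\dim T_{j-1}\qquad(2\le j\le14). \tag{8}$$

If $\dim T_{14}\ge30n$, Lemma 3.2 gives $|X|\ge30n\lfloor(p+2)/30\rfloor\ge(p-27)n$. So assume that

$$\dim T_{14}<30n. \tag{9}$$

*Case 1: $n\ge3$.* Here $13N+12\ge30n$. By (9), equality holds in (8) for some $j$ with $3\le j\le14$. For this $j$ and every linear form $\mu$ we have

$$\mu T_{j-1}\subset T_j'=\lambda T_{j-1}.$$

So $T_{j-1}$ is invariant under multiplication by all the functions $\mu/\lambda$. These functions are constant on lines and separate distinct lines. Hence $T_{j-1}$ is invariant under multiplication by the indicator function of any line.

Consider a line containing $a\ge1$ points of $X$. Since $\lambda^2\in T_{j-1}$, some polynomial of degree at most 13 and multiplicity at least 2 is nonzero at these points and vanishes on the rest of $X$. Multiplying it by $a-1$ affine functions isolates one point. That point is not loose, so $a+12>p/2$. As $N\ge2n$, we get $|X|>(p-24)n$.

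*Case 2: $n=2$.* Let $F$ be a nonzero polynomial of least degree $D$ that vanishes on $X$. It is squarefree. If $D\ge11$, then $\dim T_{10}=63$, contrary to (9). So $D\le10$.

Suppose first that $D\ge4$, and put $j=\lfloor p/2\rfloor-10\ge4$. We claim that $F$ divides every polynomial $H$ of degree at most $j$ that vanishes on $X$. If not, write $F=F_0F_1$ with $F_0=\gcd(F,H)$. Then $F_1$ is nonconstant and coprime to $H$. By the minimality of $D$, some $z\in X$ has $F_0(z)\ne0$.

All points of $X$ at which $F_0\ne0$ are common zeros of $F_1$ and $H$. By Fact B, a polynomial $\psi$ of degree at most $\deg F_1+j-2$ equals 1 at $z$ and vanishes at the other such points. Then $\lambda^2F_0\psi$ has degree at most $D+j\le p/2$, so $z$ is loose. This proves the claim, and therefore

$$|X|\ge\binom{j+2}2-\binom{j-2}2=4j-2\ge2p-44>2(p-27).$$

Suppose now that $D\le3$. Applying (7) to $F$, $\lambda F$ and $\lambda^2F$ shows that $F$ is a cubic form. So $X$ lies on exactly three lines. A point on a line with $a$ points is isolated by the equations of the other two lines and $a-1$ affine functions. Hence $a+1>p/2$ and $|X|>3p/2-3$. This proves the bound for rigid sets.

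It remains to show that such a set is not g-rigid. Use linear coordinates $t=\lambda(x)$ and $u$, in which the three lines are $u=s_it$. Let the $i$th line contain $a_i<p-27$ points of $X$. Choose $\gamma_i(t)=1+O(t^3)$ of degree at most $a_i+2$ that vanishes at these points. Choose polynomials $\chi_i$ of degree at most 5 with $\chi_i(s_k)=\delta_{ik}$ and $\chi_i'(s_k)=0$. Define

$$P=\frac{t^2}2+\sum_{i=1}^3\chi_i(u/t)\int_0^t\tau\big(\gamma_i(\tau)-1\big)\,d\tau .$$

Each integral is divisible by $t^5$. So $P$ is a polynomial of multiplicity 2 and degree at most $\max_i a_i+4\le p+1$. On the $i$th line, $\nabla P=t\gamma_i(t)\nabla t$. Thus $\nabla P=0$ on $X$, and $X$ is not g-rigid. ∎

Next we study cubics. Identify vectors with linear forms in $n$ indeterminates, so that $y^2$ and $wy^2$ are forms of degrees two and three. We shall use the implication

$$\sum_{i=1}^la_iz_i^2=0\ \text{ with all }a_i\ne0\quad\Longrightarrow\quad l\ge2\dim\operatorname{span}\{z_i\}. \tag{10}$$

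Indeed, the vectors $(\mu(z_1),\dots,\mu(z_l))$, with $\mu$ a linear functional, form a totally isotropic subspace for the nondegenerate form $\sum a_it_i^2$. Its dimension is $\dim\operatorname{span}\{z_i\}$.

For a finite set $Y$ spanning $\mathbb R^n$, define

$$K=\Big\{a\in\mathbb R^Y:\sum_ya_yy^2=0\Big\},\qquad U=\Big\{\sum_ya_yy:\ a\in K\Big\},$$

$$r=\dim\operatorname{span}\{y^2:y\in Y\}-n,\qquad \nu=n-\dim U.$$

Then $r\ge0$. Since $\dim U\le\dim K=|Y|-n-r$, we have

$$\nu-r\ge2n-|Y|. \tag{11}$$

**Lemma 3.4.**

(a) Vectors $v_y$ $(y\in Y)$ are the gradients on $Y$ of some cubic form if and only if they satisfy $\sum a_yv_y=0$ for all $a\in K$, together with at most $r(r+3)/2$ further homogeneous linear scalar equations.

(b) Let $\mathcal Q$ be the space of quadratic forms $q$ such that $\nabla q=0$ on $U$ and $\nabla(q+c)=0$ on $Y$ for some cubic form $c$. Then

$$2\dim\mathcal Q\ge\nu(\nu+1)-r(r+3).$$

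**Proof:** The annihilator of the gradient data of cubic forms is

$$\Sigma=\Big\{(w_y)_{y\in Y}:\ \sum_yw_yy^2=0\Big\}.$$

It contains $\mathbb R^n\otimes K$. Put $W=\operatorname{span}\{y^2\}$. The quotient $\Sigma/(\mathbb R^n\otimes K)$ is the kernel of the multiplication map from $\mathbb R^n\otimes W$ to forms of degree three.

Take a basis $\xi_1,\dots,\xi_n$ in $Y$ as the indeterminates, and order monomials lexicographically. Then $W$ has a basis consisting of the $\xi_i^2$ and of $r$ forms with distinct squarefree leading monomials. Multiply these basis elements by all the $\xi_k$. The leading monomials of the products include the $n^2$ monomials $\xi_k\xi_i^2$. They also include at least $r(n-2)-\binom r2$ squarefree monomials, because two distinct squarefree quadratic monomials divide at most one common cubic monomial. So the kernel has dimension at most

$$n(n+r)-n^2-r(n-2)+\binom r2=\frac{r(r+3)}2 .$$

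This proves (a).

The forms $q$ with $\nabla q=0$ on $U$ make up a space of dimension $\nu(\nu+1)/2$. For them, the vectors $v_y=-\nabla q(y)$ satisfy $\sum a_yv_y=0$ for all $a\in K$. So (b) follows from (a). ∎

**Lemma 3.5.** Suppose that $0\notin Y$. Let $V_0$ be the span of the lines that contain at least two points of $Y$. Then $V_0\subset U$ and $n-\dim V_0\le\nu+2r$.

**Proof:** If $y$ and $ty$ are distinct points of $Y$, the relation $t^2y^2-(ty)^2=0$ gives $t(t-1)y\in U$. So $V_0\subset U$.

Let $Y_1$ contain one point of $Y$ from each line that meets $Y$. Choose $Y_0\subset Y_1$ whose squares form a basis of $W$. Then $|Y_0|=n+r$, and $Y_0$ spans $\mathbb R^n$. For $x\in Y_1\setminus Y_0$, write

$$x^2=\sum_{y\in S_x}a_yy^2,\qquad S_x\subset Y_0,\quad a_y\ne0. \tag{12}$$

For every linear functional $\mu$, this gives

$$\mu(x)x=\sum_{y\in S_x}a_y\mu(y)y. \tag{13}$$

In particular, $x\in\operatorname{span}S_x$. Let $E$ be the span of all the sets $S_x$. The relations (12) and those between points on a common line span $K$. Hence $U\subset V_0+E$, and it suffices to prove that $\dim E\le2r$.

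Build $E$ by adding the sets $S_x$ one at a time. Suppose that $S_x$ has $l$ points outside the current subspace $E'$ and raises its dimension by $j\ge1$. Applying (10) to (12) modulo $E'$ gives $l\ge2j-1$.

We also have $l\ge2$. Indeed, if $y$ were the only point of $S_x$ outside $E'$, we could take $\mu$ in (13) with $\mu=0$ on $E'$ and $\mu(y)=1$. Then $x$ and $y$ would lie on one line, contrary to the choice of $Y_1$.

Thus $l\ge3j/2$ at each such step, and $|Y_0\cap E|\ge\frac32\dim E$. Since $|Y_0\setminus E|\ge n-\dim E$, we get $n+r\ge n+\frac12\dim E$. ∎

The next lemma is the main step.

**Lemma 3.6.** If $p-1$ linearly independent sets are removed from a rigid set in $\mathbb R^n$, then at least $n-39$ points remain.

**Proof:** It suffices to treat a rigid set $X$ that is minimal under inclusion. By Lemma 3.1 it has no loose point. Write $X$ as a disjoint union of independent sets $B_1,\dots,B_{p-1}$ and a remainder $R$. We may assume that $|R|<n$.

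Add new points to make each $B_t$ a basis. Among all partitions of the enlarged set into $p-1$ bases and a remainder, choose one for which

$$Y=B_{p-1}\cup R$$

meets as many lines as possible. This does not change $|R|$. We use the notation of Lemmas 3.4 and 3.5 for this $Y$, and put $w=n-\dim V_0$. Since $|Y\cap V_0|\ge2\dim V_0$ and $|Y|<2n$,

$$|Y\setminus V_0|\le2w. \tag{14}$$

Call a point *covered* if its line meets $Y$. A line with two or more points of $Y$ contains a point $y\in R$. Let $t\le p-2$. If the expansion of $y$ in the basis $B_t$ involved an uncovered point, we could exchange that point with $y$, and $Y$ would meet one more line. Hence $V_0$ lies in the span of the covered points of $B_t$, and $B_t$ has at most $w$ uncovered points. So the set $Z$ of uncovered points of $X$ satisfies $|Z|\le(p-2)w$.

Let $\mathcal P$ be the space of polynomials of degree at most 3 and multiplicity at least 2 that vanish on every line meeting $Y$. Let $\rho$ be the dimension of its restriction to $Z$. We claim that

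$$\rho\le11w. \tag{15}$$

For $p\le5$ this follows from $\rho\le|Z|$. For $p\ge6$, put $\tau=\lfloor(p+2)/8\rfloor\ge1$. Then $p-2\le8\tau+3\le11\tau$, and Lemma 3.2 with $j=3$ gives (15).

For $q\in\mathcal Q$, choose a cubic form $c_q$, depending linearly on $q$, such that $P_q=q+c_q$ has zero gradient on $Y$. Euler's identity gives $3P_q(y)=q(y)$ for $y\in Y$. Since $V_0\subset U$, it follows that $P_q$ vanishes on $Y\cap V_0$.

By (14), at most $2w$ linear conditions on $q$ make $P_q$ singular on all of $Y$. A cubic that is singular at $0$ and at $y\ne0$ vanishes on the line through $y$. So these conditions imply $P_q\in\mathcal P$. By (15), at most $11w$ further conditions make $P_q$ vanish on $Z$, and hence on $X$.

Under all these conditions, the polynomial

$$\ell_{B_1}\cdots\ell_{B_{p-2}}P_q$$

is singular on $X$. It has degree at most $p+1$, multiplicity at least 2, and quadratic part $q$. Rigidity forces $q=0$. Therefore $\dim\mathcal Q\le13w$, and Lemmas 3.4 and 3.5 give

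$$\nu(\nu+1)-r(r+3)\le26(\nu+2r).$$

Put $d=\nu-r$ and $S=\nu+r$. By (11), $S\ge d\ge n-|R|>0$. The last inequality becomes

$$(d-1)S+2d\le13(3S-d).$$

Hence $d-1<39$, and $n-|R|\le d\le39$. ∎

We can now prove the main result.

**Theorem 3.1.** For all $n\ge1$ and $p\ge2$, the bounds (4) hold with $C=1053$.

**Proof:** The upper bounds follow from Theorem 2.1. For the lower bounds, let $X$ be rigid and put $\epsilon=\frac12$, or let $X$ be g-rigid and put $\epsilon=0$.

Let $V$ attain the minimum in (6) for $t=p-1$, and put $k=n-\dim V$. The set $X/V$ is rigid and is a union of $p-1$ independent sets. So $k\le39$ by Lemma 3.6.

By Fact A, we can remove $p-1$ independent sets of total size $|X\setminus V|+(p-1)(n-k)$ from $X$. By Lemma 3.6, at least $n-39$ points remain. Applying Lemma 3.3 to $X/V$, we obtain

$$
\begin{aligned}
|X|&\ge(p-27)k-\epsilon p+(p-1)(n-k)+n-39\\
&=pn-\epsilon p-26k-39\\
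&\ge pn-\epsilon p-1053 .
\end{aligned}
$$

This proves both lower bounds. ∎

We have not tried to make $C$ small. For second-order formulas, the same tools give exact values.

**Theorem 3.2.** We have $M_g(n,2)=2n$ for all $n\ge1$. Moreover, $M(n,2)=2n$ for $n\le2$, and $M(n,2)=2n-1$ for $n\ge3$.

**Proof:** The upper bounds are in Theorem 2.1. A stencil $X$ of order 2 lies in no affine hyperplane, since the square of the equation of that hyperplane would contradict Lemma 2.1. So we can apply Lemma 3.4 with $Y=X$.

If $|X|\le2n-1$, then $\nu\ge r+1$ by (11). Thus

$$2\dim\mathcal Q\ge(r+1)(r+2)-r(r+3)=2,$$

and $X$ does not have gradient order 2. This proves the first statement.

Now let $X$ have order 2. Write a cubic as $P=a+b^Tx+q+c$, with forms $q$ and $c$ of degrees two and three. Then

$$3P-x^T\nabla P=3a+2b^Tx+q. \tag{16}$$

If $P$ is singular on $X$, then $q=0$. Since $X$ lies in no affine hyperplane, (16) then gives $a=0$ and $b=0$. Hence order 2 is equivalent to the property

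$$\text{every cubic singular on }X\text{ vanishes to order three at }0. \tag{17}$$

After homogenization, (17) is a projective property. It is inherited under projection from a projective subspace $\Lambda$ that does not contain 0, with the points of $X\cap\Lambda$ discarded. This is because the pullback of a cubic is singular along $\Lambda$, and elsewhere has the same order of vanishing as the cubic has at the image point.

For $n=1$ we already have $|X|\ge2$. For $n=2$ and $|X|=3$, the product of the three barycentric coordinates violates (17). It remains to prove $|X|\ge2n-1$ for every $n$. Take a counterexample, with $|X|\le2n-2$ and $n$ minimal.

We claim that $\dim K\le1$. Choose an element of $K$ whose support contains the supports of all the others. Let $V$ be the span of this support, and put $v=\dim V$. If $v=0$, the claim is clear.

Let $v\ge1$. By (10), $V$ contains at least $2v$ nonzero points of $X$, so $v<n$. If $|X\cap V|>2v$, the image of $X$ in $\mathbb R^n/V$ has at most $|X|-2v$ points and is a smaller counterexample. Hence $X\cap V$ consists of exactly $2v$ nonzero points. If $v=1$, the claim follows.

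Suppose that $v\ge2$. A basis of $V$ taken from $X\cap V$ lies in a hyperplane $H_1$ of the projective closure of $V$, with $0\notin H_1$. The other $v$ points lie in a hyperplane $H_2$ of this closure. Project from a projective subspace $\Lambda\subset H_1\cap H_2$ of dimension $v-2$. The dimension falls by $v-1$, and the $2v$ points of $X\cap V$ have at most two images. In a suitable affine chart this gives a smaller counterexample. The claim is proved.

By Lemma 3.4(a), at most $n\dim K+r(r+3)/2$ linear conditions on $(a,b,q)$ ensure that some $c$ gives $\nabla P=0$ on $X$. By (16), $|X|$ further conditions make $P$ singular on $X$. Since $0\le r\le n-2-\dim K$, the total number of conditions is at most

$$\frac{n^2+3n-6}2\quad\text{if }\dim K=0,\qquad\qquad\frac{n^2+3n-4}2\quad\text{if }\dim K=1 .$$

There are $(n^2+3n+2)/2$ unknowns. So a solution with $(a,b,q)\ne0$ exists, contrary to (17). ∎

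## 4 Inexact gradients

So far the points have formed a fixed pattern with one step length. We now allow adaptive choices and steps of very different lengths. With exact data the steps could be arbitrarily small, so the natural measure is the accuracy attainable from inexact data.

A deterministic method chooses $m$ points of the unit ball, each depending on the previous answers. At each point it receives the exact value of $f$ and a vector within $\eta$ of the gradient. It then returns an approximation of $G(0)$. Let $E_m(\eta)$ be the infimum, over all such methods, of the worst-case error on $\mathcal F_s$.

**Theorem 4.1.** Let $p\ge2$ and $s\ge p+1$. There are positive constants $c_1,c_2$, depending only on $n,p,s$, such that for $0<\eta\le1$:

(a) $E_m(\eta)\ge c_1\eta^{1-1/p}$ if $m<p\big(n-\sqrt{2pn}\big)$;

(b) $E_m(\eta)\le c_2\eta^{1-1/p}$ if $m\ge(p-1)n+1$, and this bound is achieved without function values.

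**Proof:** Put $h=\eta^{1/p}$. For (b), interpolate $g$ on the $j$th axis at the points $(ih/p)e_j$, $0\le i\le p-1$, and differentiate at 0. The error is $O(h^{p-1}+\eta/h)$.

For (a), answer every query by zero, and let $X$ be the set of points chosen. We select disjoint sets $B_1,\dots,B_p\subset X$ by Gram–Schmidt orthogonalization with pivoting. To form $B_t$, repeatedly take the remaining point farthest from the span of the points already in $B_t$. Stop when no remaining point is at distance $h$ or more.

Let $b_1,b_2,\dots$ be the points of $B_t$. Let $\sigma_i\ge h$ be the successive distances, and let $u_i$ be the resulting orthonormal vectors. Every point $x$ available at the start of stage $t$ satisfies $|u_i^Tx|\le\sigma_i$. Define

$$\ell_t(x)=1-\sum_i\alpha_i\frac{u_i^Tx}{\sigma_i}$$

by the conditions $\ell_t(b_j)=0$. They form a unit triangular system with entries bounded by 1, so $|\alpha_i|\le2^{i-1}$. Hence $\|\nabla\ell_t\|\le2^n/h$, and $|\ell_t|\le2^n$ at all points available at stage $t$.

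Let $k$ be the least positive integer with $k(k+1)/2>m$. Then $k-1\le\sqrt{2m}\le\sqrt{2pn}$, so $m<p(n-k+1)$. Thus $|B_t|\le n-k$ for some $t\le p$. Put $V=\operatorname{span}B_t$. By the choice of $k$, there is a quadratic form $q$ with

$$q=0\ \text{on }X,\qquad\nabla q=0\ \text{on }V,\qquad\|\nabla^2q\|=1 .$$

Consider

$$P=h^{p-1}q\,\ell_1\cdots\ell_{t-1}.$$

Its coefficients are bounded in terms of $n$ and $p$, and $\|\nabla^2P(0)\|=h^{p-1}$. It vanishes on $X$ and is singular on $B_1\cup\dots\cup B_{t-1}$. Every other point $x\in X$ is within $h$ of $V$, so

$$\|\nabla P(x)\|\le2^{np}h^p=2^{np}\eta .$$

For a small $c_1=c_1(n,p,s)>0$, both functions $\pm c_1P$ belong to $\mathcal F_s$ and are consistent with the answers. The error is at least $c_1h^{p-1}$ for one of them. ∎

For fixed $p$ and large $n$, the two bounds match on all but a vanishing fraction of the budgets between $(p-1)n$ and $pn$. For example, the error $O(\sqrt\eta)$ of forward differences cannot be improved in order with fewer than $2n-4\sqrt n$ evaluations, even with exact function values.

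## 5 Conclusion

We determined, up to an absolute additive constant, the size of the smallest stencil that gives a dense Hessian to any order $p\ge2$. With gradients alone, the axis formulas are optimal up to this constant, despite the symmetry of the Hessian. Function values save $p/2+O(1)$ evaluations. At second order and for $n\ge3$ they save exactly one, and the Zhang–Xu equation achieves this saving.

These results concern the accuracy of the whole matrix. They do not limit the benefit of modified secant equations along the search directions of an iteration. We have not determined the exact values of $M(n,p)$ and $M_g(n,p)$ for $p\ge3$, nor whether the $\sqrt n$ term in Theorem 4.1 can be removed.
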